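# Sequential Updating Versus Dynamic Programming in Normal ARX Control: The Role of the Sign of the Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential updating chooses each control setting to minimize the predictive expected loss of the next period alone. We determine how much it loses against dynamic programming in a linear regression with autoregressive responses (ARX), one control variable, and normal errors of known variance. The loss belongs to a class of convex functions that includes the asymmetric linear and asymmetric quadratic losses.

Suppose the prior is strongly log-concave up to a bounded factor and fixes the sign of the gain, the coefficient of the control. Then the total advantage of dynamic programming is bounded uniformly in the horizon, for all bounded deterministic covariates and targets. We give the expected loss of both procedures up to a bounded term.

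Suppose instead that the only covariate is an intercept, the target is constant, and the prior is normal with the gain restricted to an interval. Then the advantage is bounded if and only if zero is not interior to the interval. If zero is interior, sequential updating stops learning with positive probability and the advantage grows at least linearly. The sign of a Lyapunov exponent determines the stationary regimes in which learning can stop.

## 1 Introduction

A clinician who adjusts a dose from week to week is steering a response toward a target, and is also collecting data on how the patient reacts. Dynamic programming accounts for both effects of a setting, but it can rarely be carried out. Sequential updating (Zellner, 1971), also called myopic or cautious control, accounts only for the first. In each period it minimizes the predictive expected loss (p. e. l.) of the next response.

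Chen, Geisser and Geyer (1993) showed how to compute sequential updating solutions by Markov chain Monte Carlo, for autoregressive models and asymmetric losses. One of their reasons for setting dynamic programming aside was that the improvement it offers may be negligible. Here we ask when this is true.

Consider the model

$$y_t=\theta'Y_t+\gamma'z_t+\beta u_t+\varepsilon_t,\qquad t=1,2,\dots,\tag{1.1}$$

where $Y_t=(y_{t-1},\dots,y_{t-q})'$ and $Y_1$ is given. The covariates $z_t\in\mathbb R^p$ and the targets $a_t$ are known bounded deterministic sequences. Either $p$ or $q$ may be zero. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ known.

The parameter $\Theta=(\theta,\gamma,\beta)\in\mathbb R^d$ has prior density $\pi$ and is independent of the errors. We call $\beta$ the *gain*. A *rule* chooses $u_t\in\mathbb R$ from the earlier data and incurs the loss $L(y_t-a_t)$. If a rule uses auxiliary random numbers, we condition on them. Two assumptions hold throughout.

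**(L)** $L$ is convex and nonnegative, and its right derivative satisfies $\sup_x\{L'(x+1)-L'(x)\}<\infty$. For some $k\in[1,2]$, $L(x)/|x|^k$ lies between two positive constants for large $|x|$.

**(P)** $\pi$ lies between two positive multiples of a density $\pi_0(\vartheta)=\exp\{-\lambda_0|\vartheta|^2/2-U(\vartheta)\}$, where $\lambda_0>0$ and $U$ is convex with values in $(-\infty,\infty]$.

Assumption (P) covers normal priors restricted to convex sets, uniform priors on bounded convex sets, and their products. It allows explosive values of $\theta$. It is preserved by updating, so an initial sample can be absorbed into the prior.

Let $s_*$ minimize $\ell_0(x)=EL(x+\varepsilon_1)$, and put $\kappa=\sigma^2\ell_0''(s_*)/2$. A controller who knew $\Theta$ would pay $\ell_0(s_*)$ per period, so the *regret* of a rule is

$$R_T=\sum_{t\le T}EL(y_t-a_t)-T\ell_0(s_*).$$

Write $R_T^{DP}$ for its infimum over all rules and $R_T^{SU}$ for its value under sequential updating. Define

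$$D_T=q\log T+\log\det\Big(I+\sum_{t\le T}z_tz_t'\Big),\qquad A_T=\min_{h\in\mathbb R^p}\Big\{|h|^2+\sum_{t\le T}(a_t+s_*-h'z_t)^2\Big\},$$

$$F_T=D_T+\log(1+A_T+D_T).\tag{1.2}$$

If the prior fixes the sign of $\beta$, we prove that $R_T^{SU}$ and $R_T^{DP}$ both equal $\kappa F_T+O(1)$. No positive lower bound on $|\beta|$ is needed. Thus the regret is usually unbounded, but only a bounded part of it can be saved by planning ahead.

The opposite holds when $z_t\equiv1$, the target is constant, and the prior is normal, possibly with $\beta$ restricted to an interval that contains both signs. Then $R_T^{DP}=O(\log T)$, while $R_T^{SU}$ grows at least linearly, for every loss satisfying (L).

Comparisons of the two procedures have largely been numerical or approximate; see Prescott (1972), Bar-Shalom and Tse (1976), and Svensson and Williams (2007). For quadratic loss, the leading logarithmic term of the regret was studied by Lai (1986), Lai and Wei (1987) and Guo (1995), and finite-time bounds were given by Singh, Mete, Kar and Kumar (2023). These authors treat least squares rules.

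The result closest to (1.2) is due to Liu (2026, Theorem 3.7). For the least squares regulator with quadratic loss and no covariates, he obtains the corresponding expression almost surely, with error $O(\sqrt{\log T\,\log\log\log T})$. He allows lagged inputs and nonnormal errors, which we do not. Our error is bounded, and our lower bound applies to every rule.

Cautious controllers have long been seen to "turn off" in simulations (Åström and Wittenmark, 1971; Hughes and Jacobs, 1974). Incomplete learning in static problems is studied by Lai and Robbins (1982), Easley and Kiefer (1988), and Harrison, Keskin and Zeevi (2012). Kaji, Kandori and Yamamoto (2026) study persistent mislearning by myopic and other smooth rules in a normal regression. Our negative result continues this work. It treats autoregressive responses and convex losses, identifies the possible stationary limits, and shows that the sign condition in the positive result is sharp.

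Section 2 gives the lower bound for all rules. Section 3 treats a gain of known sign, and Section 4 a gain of unknown sign. Section 5 contains examples.

## 2 A Lower Bound For All Rules

### 2.1 Notation And Posterior Moments

Constants $c,C>0$ never depend on $T$, and in this section they do not depend on the rule. Rescale so that $\sigma=1$; this changes $F_T$ by a bounded amount. From now on write $a_t$ for $a_t+s_*$. Put

$$\ell(x)=\{\ell_0(x+s_*)-\ell_0(s_*)\}/\kappa,\qquad\psi_k(x)=\min(x^2,|x|^k),\qquad\psi=\psi_1.$$

The function $\ell_0''$ is the convolution of a normal density with the nonzero measure $L''$. Hence (L) gives

$$\ell(0)=\ell'(0)=0,\quad\ell''(0)=2,\quad ce^{-x^2}\le\ell''(x)\le C,\quad|\ell'''|\le C,\quad\ell(x)\asymp x\ell'(x)\asymp\psi_k(x).\tag{2.1}$$

Let $E_t$ denote expectation given the data available before period $t$. A sequence is *predictable* if its $t$th term is a function of those data. Put $x_t=(Y_t,z_t,u_t)$ and

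$$r_t=\Theta'x_t-a_t,\quad m_t=E_tr_t,\quad v_t=\operatorname{Var}_tr_t,\quad\rho_t^2=m_t^2+v_t,\quad\iota_t=y_t-a_t-m_t.$$

Then $y_t=a_t+r_t+\varepsilon_t$ and $R_T=\kappa\sum_{t\le T}E\ell(r_t)$. With $|x|_V^2=x'Vx$, define

$$V_t=I+\sum_{s\le t}x_sx_s',\qquad w_t=x_t'V_{t-1}^{-1}x_t,\qquad\chi_t=|\Theta-E_t\Theta|_{V_{t-1}}.$$

We shall often use the identity $\log\det V_n=\sum_{t\le n}\log(1+w_t)$.

Let $M$ be the identity matrix with its last row replaced by $\Theta'$, and let $\Gamma=2+\|M\|+\|M^{-1}\|$. Then

$$Mx_t=(Y_t,\zeta_t),\qquad\zeta_t=(z_t,\,a_t+r_t).$$

**Lemma 1** *We have $E\Gamma^{1/4}<\infty$. For every rule, every $j\ge1$, and every affine function $X$ of $\Theta$ with predictable coefficients,*

$$E_t\chi_t^j\le C_j,\qquad v_t\le Cw_t,\qquad(E_t|X|^j)^{1/j}\le C_jE_t|X|,\qquad E_t\ell(X)\asymp\psi_k\big((E_tX^2)^{1/2}\big).$$

**Proof.** The prior has all moments. The marginal density of $\beta$ is bounded, because under $\pi_0$ it is log-concave. So $E|\beta|^{-1/2}<\infty$, and the first claim follows from $\Gamma\le C(1+|\Theta|)(1+|\beta|^{-1})$.

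We use two standard facts. Multiplying a normal density by a log-concave function and renormalizing does not increase the centered absolute moments of order $j\ge1$ of a linear functional (Brascamp and Lieb, 1976, Theorem 5.1). Under a log-concave law, the $L^j$ norm of an affine function is at most $C_j$ times its $L^1$ norm (Borell, 1974).

The posterior computed from $\pi_0$ is a log-concave function times a normal density of precision $\min(\lambda_0,1)V_{t-1}$. The actual posterior lies between two fixed multiples of it, and recentering changes a $j$th moment bound by a factor of at most $2^j$. This gives the three inequalities.

The last relation follows from (2.1), using Jensen's inequality for the upper bound and the Paley–Zygmund inequality for the lower bound. □

Fix $T$ and a rule with finite regret. We measure its deliberate departures from the target by

$$B_t=\psi(m_t)+\sqrt{v_t}\,1\{v_t>1\},\qquad\Delta=2+\sum_{t\le T}EB_t<\infty.$$

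We shall show that these departures cost at least $c\Delta$ and save at most $C\log\Delta$.

### 2.2 The Design Generated By A Rule

As a notational device, continue the process beyond $T$ with the settings that make $r_t=0$. For $t\le0$ put $a_t=y_t$ and $r_t=\varepsilon_t=0$.

Let $\mathbf Y_n$ and $\mathbf E_n$ be the $n\times q$ matrices with entries $y_{t-i}$ and $\varepsilon_{t-i}$. Let $\Pi_n$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $p$ covariate columns and the columns $(a_{t-i})_{t\le n}$, $0\le i\le q$. Call $n$ *good* if

$$\Gamma^2+\sum_{t\le n}r_t^2+\max_{t\le n}\varepsilon_t^2\le n^{1/8}\tag{2.2}$$

and, for all $g\in\mathbb R^q$,

$$|(I-\Pi_n)\mathbf E_ng|^2\ge n|g|^2/2,\qquad|\mathbf E_ng|^2\le2n|g|^2.\tag{2.3}$$

Fix a large constant $n_0$, and let $\tau$ be the least integer $\ge n_0$ such that every $n\ge\tau$ is good. Put $\tilde V_n=MV_nM'$.

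**Lemma 2** *We have $E\tau^{1/100}\le C\Delta$. For $n\ge\tau$, $g\in\mathbb R^q$ and $h\in\mathbb R^{p+1}$,*

$$\max_{t\le n+1}|Y_t|^2\le Cn^{1/8},\qquad\log\det V_n\le C\log n,\tag{2.4}$$

$$|(I-\Pi_n)\mathbf Y_ng|^2\ge n|g|^2/4,\qquad|\mathbf Y_ng|^2\le C_0n|g|^2,\tag{2.5}$$

$$|g|\le4n^{-3/8}\,|(g,h)|_{\tilde V_n}.\tag{2.6}$$

**Proof.** Let $\Psi_n=\sum_{t\le n}\psi(r_t)$, so that $\sum_{t\le n}r_t^2\le\Psi_n+\Psi_n^2$. For $t\le T$ we have $E_t\psi(r_t)\le\psi(\rho_t)\le CB_t+C\min(w_t,1)$. Also

$$\log\det V_n\le d\log\Big(1+\Gamma^2\sum_{t\le n}|Mx_t|^2\Big)\le C\log\Gamma+C\log\Big(2+n+\sum_{t\le n}\varepsilon_t^2+\Psi_n\Big).$$

Jensen's inequality gives $E\Psi_n\le C\Delta+C\log(2+2n+E\Psi_n)$. Since $E\Psi_n$ is finite, $E\Psi_n\le C(\Delta+\log n)$.

By Markov's inequality, the probability that (2.2) fails for some $n\in[2^i,2^{i+1})$ is at most $C(\Delta+i)2^{-i/16}+C2^{-i/64}$.

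The entries of $\mathbf E_n'\mathbf E_n-nI$ have sixth moments $O(n^3)$. The norm $\|\Pi_n\mathbf E_n\|$ has bounded moments, because $\Pi_n$ is deterministic and has bounded rank. So (2.3) fails at $n$ with probability $O(n^{-3})$. Summing gives $P(\tau>n)\le C\Delta n^{-1/64}$, which proves the first claim.

The bounds (2.4) follow from (2.2). The matrix of lagged $r$'s has norm at most $\sqrt q\,n^{1/16}$, so (2.3) gives (2.5) when $n_0$ is large.

Finally let $\xi=(g,h)$, and let $\mathbf X$ have rows $(Mx_t)'$, $t\le n$. Then

$$|\xi|_{\tilde V_n}^2\ge\Gamma^{-2}|\xi|^2+|\mathbf X\xi|^2.\tag{2.7}$$

With $r=(r_t)_{t\le n}$ we have $(I-\Pi_n)\mathbf X\xi=(I-\Pi_n)(\mathbf Y_ng+h_{p+1}r)$. Therefore

$$\sqrt n\,|g|/2\le|\mathbf X\xi|+|h||r|\le(1+\Gamma|r|)\,|\xi|_{\tilde V_n}\le2n^{1/8}|\xi|_{\tilde V_n}.\qquad\square$$

The next lemma bounds the number of informative periods with no factor of $\log T$. Applying the determinant identity to those periods alone is a familiar device for bounded regressors (Lattimore and Szepesvári, 2020, Chapter 19). Here the regressors are unbounded.

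**Lemma 3** *For $0<\delta\le1$ let $S_\delta=\{t\le T:w_t\ge\delta\}$. Then*

$$(E|S_\delta|^2)^{1/2}\le C\delta^{-1}\log(\Delta/\delta),\qquad\sum_{t\le T}E\min(w_t,1)^{3/2}\le C\log\Delta.$$

**Proof.** Write $S=S_\delta$. By (2.4),

$$|S\cap[1,n]|\le C\delta^{-1}\log n,\qquad n\ge\tau.\tag{2.8}$$

Let $n_1=\max(\tau,\lceil C_1\delta^{-2}\rceil)$ with $C_1$ large, and put $U_t=\Gamma^{-2}I+\sum_{s\in S,\,s<t}\zeta_s\zeta_s'$.

Take $t>n_1$, $n=t-1$ and $\xi=(g,h)$. Since $h'\zeta_s=\xi'Mx_s-g'Y_s$, the bounds (2.4) and (2.6)–(2.8) give

$$h'U_th\le2|\xi|_{\tilde V_n}^2+2|g|^2\sum_{s\in S,\,s<t}|Y_s|^2\le\big(2+Cn^{-5/8}\delta^{-1}\log n\big)|\xi|_{\tilde V_n}^2\le C|\xi|_{\tilde V_n}^2.$$

Hence

$$\sqrt{w_t}=\sup_\xi\frac{|g'Y_t+h'\zeta_t|}{|\xi|_{\tilde V_n}}\le Cn^{-5/16}+C(\zeta_t'U_t^{-1}\zeta_t)^{1/2}.$$

The first term is at most $\sqrt\delta/2$ by the choice of $C_1$. So $\zeta_t'U_t^{-1}\zeta_t\ge c\delta$ for $t\in S$, $t>n_1$. Apply the determinant identity to $U_t$, and use (2.8) at $n_1$ and $\Gamma\le\tau$. This yields

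$$\delta|S|\le C\log(\tau/\delta)+C\log\Big(1+\sum_{t\in S}(1+|r_t|)\Big).$$

Membership in $S$ is predictable and $E_t|r_t|\le2+B_t$, so the last sum has mean at most $3E|S|+\Delta$. The function $(1+\log x)^2$ is concave for $x\ge1$. By Jensen's inequality and Lemma 2, the number $N=(E|S|^2)^{1/2}$ satisfies

$$\delta N\le C\log(\Delta/\delta)+C\log(2+\delta N).$$

This gives the first claim. The sum in the second claim equals $\frac32\int_0^1\delta^{1/2}E|S_\delta|\,d\delta$. □

### 2.3 Information And Regret

The following inequalities are versions of the usual relation between prediction error and information; compare Lai (1986) and Clarke and Barron (1990). From here on $r=(r_t)_{t\le T}$.

**Lemma 4** *We have*

$$\sum_{t\le T}E\frac{v_t}{1+w_t}-C\le E\log\det V_T\le\sum_{t\le T}E\log(1+v_t)+C.\tag{2.9}$$

*Moreover, $\log\det V_T\le2|r|^2+W_1$ for some $W_1\ge0$ with $EW_1\le C$.*

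**Proof.** Let $\tilde y_t$ be the ridge regression prediction of $y_t$ from the earlier data. The recursive least squares identity reads

$$\sum_{t\le T}\frac{(y_t-\tilde y_t)^2}{1+w_t}=\min_\vartheta\Big\{|\vartheta|^2+\sum_{t\le T}(y_t-\vartheta'x_t)^2\Big\}\le|\Theta|^2+\sum_{t\le T}\varepsilon_t^2.$$

Since $E_t(y_t-\tilde y_t)^2\ge1+v_t$ and $w/(1+w)\le\log(1+w)$, the left inequality follows.

Now consider a second joint law for the data and $\Theta$. Draw each $y_t$ from a predictable density $f_t$, and then draw $\Theta$ from $N(E_{T+1}\Theta,V_T^{-1})$. Its likelihood ratio against the true law has mean at most one. Let $\phi$ be the standard normal density. Since $\pi$ is bounded, there is a constant $c$ for which

$$\Lambda=c\,(\det V_T)^{1/2}e^{-\chi_{T+1}^2/2}\prod_{t\le T}\frac{f_t(y_t)}{\phi(\varepsilon_t)}$$

has mean at most one.

If $f_t$ is $N(a_t+m_t,1+v_t)$, the $t$th factor has expected logarithm $-\frac12E\log(1+v_t)$. Then $E\log\Lambda\le0$ gives the right inequality.

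If $f_t$ is $N(a_t,1)$, the product equals $e^{-|r|^2}/\Lambda'$, where $\Lambda'=\exp(\sum r_t\varepsilon_t-|r|^2/2)$ has mean one. So we may take $W_1=C+\chi_{T+1}^2+2\log^+\Lambda+2\log^+\Lambda'$. □

**Lemma 5** *We have*

$$F_T-C\log\Delta\le E\log\det V_T\le D_T+\log(1+A_T+E|r|^2)+C\log\Delta.$$

**Proof.** On $\{T<\tau\}$, both $F_T$ and $\log\det V_T$ lie in $[0,C\log\tau]$, and $E\log\tau\le C\log\Delta$. So we work on $\{T\ge\tau\}$. Drop the subscript $T$ from $\mathbf Y$ and $\Pi$, let $Z$ be the covariate matrix, and put $\mathbf F=(\mathbf Y,Z)$ and $a=(a_t)_{t\le T}$.

Changing variables by $M$ and taking a Schur complement gives

$$\log\det V_T=\log\det(I+\mathbf F'\mathbf F)+\log(1+J)+O(\log\Gamma),\tag{2.10}$$

where

$$J=\min_{g,h}\{|a+r-\mathbf Yg-Zh|^2+|g|^2+|h|^2\}.$$

By (2.5), the Schur complement of $I+Z'Z$ in $I+\mathbf F'\mathbf F$ lies between $(T/4)I$ and $(1+C_0T)I$. So the first term on the right of (2.10) is $D_T+O(1)$. Also $J\le2A_T+2|r|^2$, which proves the upper bound.

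For the lower bound we first show that every predictable sequence $f$ with $|f|\le1$ satisfies

$$E|f'r|\le C\Delta.\tag{2.11}$$

Write

$$r_t=m_t+(r_t-m_t)1\{v_t>1\}+(\iota_t-\varepsilon_t)1\{v_t\le1\}.$$

The first part contributes at most $|m|\le1+\sum B_t$. The second contributes at most $\Delta$ in mean. The third contributes a difference of two martingales, each in its own filtration, with variances at most $2$ and $1$. This proves (2.11).

Let $W$ be the length of the projection of $r$ onto the span of the range of $\Pi$ and the columns of $\mathbf Y$. By (2.5), $W\le C|\Pi r|+2T^{-1/2}|\mathbf Y'r|$. Apply (2.11) to an orthonormal basis of the range of $\Pi$, and to

$$f_t=(C_0T)^{-1/2}\,y_{t-i}\,1\Big\{\sum_{s\le t}y_{s-i}^2\le C_0T\Big\},\qquad1\le i\le q.$$

These indicators equal one on $\{T\ge\tau\}$, so $E(W;T\ge\tau)\le C\Delta$.

For given $g,h$ put $N=|a-\mathbf Yg-Zh|$. By (2.5), $N\ge\sqrt T|g|/2$, and hence $|a-Zh|\le CN$. Also

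$$|a+r-\mathbf Yg-Zh|^2\ge|r|^2+N^2/2-2W^2.$$

Thus $J\ge|r|^2+cA_T-2W^2$. By (2.10) and Lemma 4, $D_T\le2|r|^2+W_1+C\log\Gamma$. Together these give

$$1+A_T+D_T\le C(1+W_1+\log\Gamma)(1+W^2)(1+J).$$

Take logarithms, substitute in (2.10), and apply Jensen's inequality to $W$ and $W_1$. □

**Theorem 1** *Under (L) and (P), $R_T^{DP}\ge\kappa F_T-C$ for all $T$.*

**Proof.** We claim that

$$E_t\ell(r_t)\ge\log(1+v_t)+cB_t-C\min(v_t,1)^{3/2}.\tag{2.12}$$

If $v_t>1$, this follows from $E_t\ell(r_t)\ge c\rho_t$. If $v_t\le1$, expand about $m_t$. Since $|\ell''(m_t)-2|\le C\psi(m_t)^{1/2}$,

$$E_t\ell(r_t)\ge\ell(m_t)+\tfrac12\ell''(m_t)v_t-Cv_t^{3/2}\ge c\psi(m_t)+v_t-C\psi(m_t)^{1/2}v_t-Cv_t^{3/2}.$$

The cross term is at most $\frac c2\psi(m_t)+Cv_t^2$, so (2.12) holds again.

Sum (2.12) and use Lemmas 3, 4 and 5. Every rule with finite regret then satisfies

$$R_T/\kappa\ge F_T+c\Delta-C\log\Delta\ge F_T-C.\qquad\square$$

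## 3 Sequential Updating When The Sign Of The Gain Is Known

A numerical minimization is never exact. Fix deterministic tolerances $\eta_t\ge0$ with $\sum\eta_t<\infty$. In this section, sequential updating means any rule whose p. e. l. in period $t$ is within $\eta_t$ of the minimum. Constants may now depend on $\sum\eta_t$.

Let $r_t(u)$ and $\rho_t(u)$ be the values that $r_t$ and $\rho_t$ would take under the setting $u$. Call a rule *tame* if, for some $C$ and all $t$,

$$\rho_t\le C\{1+\inf_u\rho_t(u)\},\qquad m_t^2\le C(v_t+\eta_t).\tag{3.1}$$

We need stability in expectation, although $\theta$ may be explosive and $\beta$ may be arbitrarily small. As in the pathwise theory of Guo and Chen (1991), the reason for stability is that large responses are informative and only a limited amount of information is available.

**Lemma 6** *A tame rule has finite regret. For each $\delta\in(0,1]$ it satisfies $E\sum_{t\in S_\delta}\rho_t^2\le C_\delta\Delta^{1/2}$.*

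**Proof.** First let the rule run forever. We show that for all $j,n\ge1$,

$$E\Big(\sum_{t\le n}\rho_t^2\Big)^j\le C_jn.\tag{3.2}$$

With $0/0=0$, put

$$H=2+\max_{t\le n}\big\{|\varepsilon_t|+|r_t|/\rho_t+(E_t|\Theta|^2)^{1/2}\big\},\qquad\bar\rho_t=\max(1,\rho_1,\dots,\rho_t).$$

Lemma 1 gives $EH^j\le C_jn$. For $t\le n$ we have $|Y_t|\le CH\bar\rho_{t-1}$ and $|x_t|\le C\Gamma H\bar\rho_t$.

Let $h=\log(C_2H^2)$ with $C_2$ large, and let $\varrho=\log\bar\rho_n$. Using (3.1), with $u=0$ in its first part, we obtain

$$\bar\rho_t\le e^h\bar\rho_{t-1},\qquad1+w_t\ge e^{-h}\rho_t^2,\qquad\log\det V_n\le C\{h+\varrho+\log(n\Gamma)\}.$$

By the first inequality, $\bar\rho_t$ increases to a value of at least $e^{\varrho/2}$ in at least $\varrho/(2h)$ periods. In each of them $\log(1+w_t)\ge\varrho-h$. Therefore $\varrho(\varrho-h)\le Ch\{h+\varrho+\log(n\Gamma)\}$. It follows that, for every $\alpha>0$,

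$$\varrho\le Ch+C\sqrt{h\log(n\Gamma)}\le C_\alpha h+\alpha\log(n\Gamma).$$

Since $\rho_t^2\le\min\{\bar\rho_n^2,\,C(w_t+\eta_t)\}$,

$$\sum_{t\le n}\rho_t^2\le C\bar\rho_n^2(1+\log\det V_n)\le C_\alpha H^{C_\alpha}(n\Gamma)^{3\alpha}.$$

Take $\alpha=1/(24j)$. The Cauchy–Schwarz inequality and $E\Gamma^{1/4}<\infty$ give (3.2). In particular the regret is finite.

By (3.2), Lemma 1 and Doob's inequality, the variable

$$\Xi=1+\sup_nn^{-1/200}\sum_{t\le n}\rho_t^2+\sup_tt^{-1/2}\chi_t^2+\sup_tE_t|\Theta|^2$$

has all moments finite. It does not depend on $T$.

Now return to the horizon $T$. By Lemma 2, the periods $t\le\min(\tau,T)$ contribute at most $E(\Xi\tau^{1/200})\le C\Delta^{1/2}$.

For $\tau<t\le T$ we compare $u_t$ with $u^\circ=-\theta'Y_t/\beta$. This number depends on the true parameter, which is permissible because (3.1) holds pathwise for every $u$. The vector $x^\circ=(Y_t,0,u^\circ)$ satisfies $\Theta'x^\circ=0$ and $Mx^\circ=(Y_t,0,0)$. So (2.4) and (2.6) give $x^{\circ\prime}V_{t-1}^{-1}x^\circ\le Ct^{-5/8}$.

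For a parameter value $\vartheta$ with covariate part $\vartheta_\gamma$, the setting $u^\circ$ misses the target by $(\vartheta-\Theta)'x^\circ+\vartheta_\gamma'z_t-a_t$. Integrating the square over the posterior gives

$$\rho_t(u^\circ)^2\le Ct^{-5/8}(1+\chi_t^2)+C(1+E_t|\Theta|^2)\le C\Xi.$$

Hence $\rho_t^2\le C\Xi$. By Lemma 3, these periods contribute at most $CE(\Xi|S_\delta|)\le C_\delta\log\Delta$. □

The sign of the gain enters through the next lemma. Write $b_t=E_t\beta$. If $\beta>0$, then $b_t$ is a positive martingale, and the bias caused by caution can be charged to the expected decrease of $\log b_t$.

**Lemma 7** *If $\beta>0$ almost surely, sequential updating is tame, and*

$$\sum_{t\le T}E(m_t^2;\,w_t<1)\le C\log\Delta.$$

**Proof.** The first part of (3.1) follows from the last relation of Lemma 1.

Define the tilted expectation $\tilde E_tX=E_t(\beta X)/b_t$. Lemma 1 gives $E_t\beta^2\le Cb_t^2$, and hence $\tilde E_tX^2\le CE_tX^2$ for affine $X$. From (2.1), treating $|x-m|\le|m|/2$ and its complement separately, we get

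$$m\ell'(x)\ge\psi_k(m)\{c-C|x-m|/|m|\},\qquad m\ne0.$$

Suppose $m_t\ne0$, and compare $u_t$ with $u_t-sm_t/b_t$ for $s>0$. By convexity,

$$\eta_t/\kappa\ge s\,m_t\tilde E_t\ell'(r_t-sm_t\beta/b_t)\ge s\,\psi_k(m_t)\{c-C\sqrt{v_t}/|m_t|-Cs\}.$$

Take $s$ to be a small constant. Then either $|m_t|\le C\sqrt{v_t}$ or $\psi_k(m_t)\le C\eta_t$. Since the $\eta_t$ are bounded, the second part of (3.1) follows.

The function $u\mapsto E_t\ell(r_t(u))$ has derivative $b_t\tilde E_t\ell'(r_t(u))$ and second derivative at most $Cb_t^2$. So near minimality gives $|\tilde E_t\ell'(r_t)|^2\le C\eta_t$. Put $\tilde m_t=\tilde E_tr_t$. Since $|\ell'(x)-2x|\le Cx^2$,

$$\tilde m_t^2\le C(\eta_t+\rho_t^4)\le C(\eta_t+w_t^2).\tag{3.3}$$

Let $\omega_t=b_{t+1}/b_t$. Then

$$E_t\omega_t=1,\qquad\tilde m_t-m_t=E_t\{(\omega_t-1)\iota_t\},\qquad E_t\{(1+\omega_t)\iota_t^2\}\le C(1+v_t).$$

On $\{w_t<1\}$, the Cauchy–Schwarz inequality therefore gives

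$$(\tilde m_t-m_t)^2\le CE_t(\sqrt{\omega_t}-1)^2=2C(1-E_t\sqrt{\omega_t})\le-CE_t\log\omega_t.$$

The terms $-E_t\log\omega_t$ are nonnegative, and their expectations telescope:

$$-\sum_{t\le T}E\log\omega_t=\log E\beta-E\log b_{T+1}\le\log E\beta-E\log\beta<\infty.$$

Combine this with (3.3) and Lemma 3. □

**Theorem 2** *Assume (L) and (P), and suppose the prior is concentrated on $\{\beta>0\}$ or on $\{\beta<0\}$. Then sequential updating with summable tolerances satisfies, for all $T$,*

$$\kappa F_T-C\le R_T^{DP}\le R_T^{SU}\le\kappa F_T+C.$$

**Proof.** By symmetry take $\beta>0$. In view of Theorem 1, only the last inequality remains.

Choose a constant $\delta\in(0,1]$ such that $w_t<\delta$ implies $v_t\le1$. Then $B_t\le m_t^2$ outside $S_\delta$, and $B_t\le\rho_t^2$ always. Lemmas 6 and 7 give $\Delta\le2+C\log\Delta+C\Delta^{1/2}$. Hence $\Delta\le C$.

We have $\ell(x)\le Cx^2$ and $\ell(x)\le x^2+C|x|^3$. By Lemma 6, the periods in $S_\delta$ contribute a bounded amount to $R_T$ and to $E|r|^2$. Outside $S_\delta$, $m_t$ is bounded, and both $E_t\ell(r_t)$ and $E_tr_t^2$ are at most

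$$\rho_t^2+C\rho_t^3\le\frac{v_t}{1+w_t}+Cm_t^2+Cw_t^{3/2}.$$

Lemmas 3, 4, 5 and 7 now give

$$\max(R_T/\kappa,\,E|r|^2)\le E\log\det V_T+C\le D_T+\log(1+A_T+E|r|^2)+C.$$

This first yields $E|r|^2\le C(1+A_T+D_T)$, and then $R_T/\kappa\le F_T+C$. □

## 4 Sequential Updating When The Sign Of The Gain Is Unknown

An unknown sign does not prevent good control. To see this, we move the estimate away from $\beta=0$ along the posterior covariance. Modifications of this kind were used by Lozano and Zhao (1994) and Guo (1995).

**Theorem 3** *Under (L) and (P), $R_T^{DP}\le C\log(T+1)$.*

**Proof.** Let

$$\Theta_t^\sharp=E_t\Theta\pm\operatorname{Cov}_t(\Theta,\beta)/(\operatorname{Var}_t\beta)^{1/2},$$

with the plus sign when $b_t\ge0$ and the minus sign otherwise. Its gain component $\beta_t^\sharp$ satisfies $(\beta_t^\sharp)^2\ge E_t\beta^2>0$. Choose $u_t$ so that $\Theta_t^{\sharp\prime}x_t=a_t$.

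Then $m_t^2\le v_t$. For every $u$ we have $|\beta_t^\sharp(u_t-u)|\le\sqrt2\,\rho_t(u)$ and $r_t=r_t(u)+\beta(u_t-u)$. Hence $\rho_t\le(1+\sqrt2)\rho_t(u)$, and the rule is tame.

By Lemma 6, $E|r|^2\le CE\log\det V_T+C\Delta^{1/2}$. Also $\Delta\le2+E|r|^2$. Lemma 5 then gives $E|r|^2\le C\log(T+1)$, and $R_T\le CE|r|^2$. □

For the rest of this section we use exact sequential updating and assume the following.

**(N)** $z_t\equiv1$ and the target is constant. The prior is a nondegenerate normal law conditioned on $\beta\in\mathcal I$, where $\mathcal I$ is an interval of positive length, possibly all of $\mathbb R$.

Subtracting the target from the responses changes the intercept by an affine function of $\theta$, and so preserves (N). We may therefore take $a_t=0$. Write $\vartheta=(\theta,\gamma)$ and $\varphi_t=(Y_t,1)$.

Suppose that $0$ is interior to $\mathcal I$, and let $\bar\vartheta_t=E_t(\vartheta\mid\beta=0)$. This is the fit of an autoregression that ignores the control.

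Call $\vartheta$ *stationary* if all roots of $1-\sum\theta_iB^i$ lie outside the unit circle. When $q=0$, every $\vartheta$ is stationary. For stationary $\vartheta$ define the Lyapunov exponent

$$\lambda(\vartheta)=E\log|1-G(\vartheta'\varphi)\,\varepsilon|,\qquad G=\ell'/\ell''.\tag{4.1}$$

Here $(\varphi,\varepsilon)$ has the law of $(\varphi_t,\varepsilon_t)$ in the stationary process $y_t=\vartheta'\varphi_t+\varepsilon_t$.

Let $\Omega$ be the event of incomplete learning, on which $\operatorname{Var}_t\beta$ does not tend to zero.

**Theorem 4** *Assume (L) and (N), with $0$ interior to $\mathcal I$. Under exact sequential updating, $\bar\vartheta_t$ has a limit $\bar\vartheta_\infty$ almost surely on $\Omega$, and $b_t\to0$ there whenever the limit is stationary. Moreover:*

1. *On the stationary region, the measure $P(\Omega,\ \bar\vartheta_\infty\in\cdot\,)$ has a density. This density is positive almost everywhere on $\{\lambda<0\}$, which is a nonempty open set.*
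2. *If $E\beta\ne0$, the density vanishes almost everywhere on $\{\lambda>0\}$.*
3. *We have $\liminf_{T\to\infty}R_T^{SU}/T>0$.*

**Proof.** *The posterior.* Before period $t$, the law of $\vartheta$ given $\beta$ has the form $N(\bar\vartheta_t-\beta\xi_t,P_t)$. The law $\nu_t$ of $\beta$ has density proportional to $\exp(h_t\beta-j_t\beta^2/2)$ on $\mathcal I$. Put

$$\hat y_t=\bar\vartheta_t'\varphi_t,\qquad e_t=y_t-\hat y_t,\qquad s_t^2=1+\varphi_t'P_t\varphi_t,\qquad\delta_t=u_t-\xi_t'\varphi_t.$$

Given $\beta$ and the past, $e_t$ is $N(\beta\delta_t,s_t^2)$. The updating equations include

$$P_{t+1}^{-1}=P_t^{-1}+\varphi_t\varphi_t',\qquad P_{t+1}^{-1}\bar\vartheta_{t+1}=P_t^{-1}\bar\vartheta_t+\varphi_ty_t,\tag{4.2}$$

$$h_{t+1}=h_t+\delta_te_t/s_t^2,\qquad j_{t+1}=j_t+\delta_t^2/s_t^2.\tag{4.3}$$

The mean $b_t=b(h_t,j_t)$ is a smooth function of $(h_t,j_t)$, and $\partial b/\partial h$ is the variance. For fixed $j$, it increases through the whole interior of $\mathcal I$ as $h$ runs through $\mathbb R$.

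Let $\ell_s(x)=E\ell(x+\sqrt{s^2-1}\,\varepsilon)$ for $s\ge1$. Sequential updating takes $\delta_t$ to be the unique root of the increasing function

$$\delta\longmapsto\int\beta\,\ell_{s_t}'(\hat y_t+\beta\delta)\,\nu_t(d\beta).\tag{4.4}$$

This root is a continuous function of the past responses.

*A change of measure.* Let $Q_\vartheta$ be the law of the responses when $\beta=0$ and the other coefficients equal $\vartheta$. Let $Q$ be its mixture over $\vartheta\sim N(\bar\vartheta_1,P_1)$. The likelihood ratio of $P$ against $Q$ for the data before period $t$ is

$$\Lambda_t=\int\exp\{(h_t-h_1)\beta-(j_t-j_1)\beta^2/2\}\,\nu_1(d\beta).$$

Given $\beta$, the process $h_t-\beta j_t$ is a martingale with predictable variation $j_t-j_1$. So on $\{j_\infty<\infty\}$, under either law, $h_t$ converges and $\Lambda_t$ has a finite positive limit. Since $\operatorname{Var}_t\beta\le1/j_t$, we conclude that $\Omega=\{j_\infty<\infty\}$ almost surely, and that $dP=\Lambda_\infty\,dQ$ on $\Omega$.

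Under $Q$, $\bar\vartheta_t$ is the posterior mean of $\vartheta$, so it converges. If $\vartheta$ is stationary, (4.2) and the ergodic theorem give

$$\bar\vartheta_t\to\vartheta,\qquad P_t=O(1/t),\qquad|\varphi_t|^2+\varepsilon_t^2=o(t),\qquad s_t\to1.\tag{4.5}$$

Conversely, if $\bar\vartheta_\infty$ is stationary, the limiting posterior $N(\bar\vartheta_\infty,P_\infty)$ charges the stationary region. By (4.5), $P_\infty=0$ and $\vartheta=\bar\vartheta_\infty$ almost surely on this event.

The density in the theorem is therefore a normal density multiplied by $\int_\Omega\Lambda_\infty\,dQ_\vartheta$. For almost every $\vartheta$, it is positive exactly when $Q_\vartheta(\Omega)>0$.

Let $\vartheta\ne0$ be stationary. On $\Omega$ we have $\delta_t\to0$. Pass to the limit in (4.4) along times at which $\varphi_t$ tends to a point $\varphi$ with $\vartheta'\varphi\ne0$. This gives $b_\infty\ell'(\vartheta'\varphi)=0$, so $b_t\to0$.

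*Linearization near $b=0$.* Let $\mathcal N$ be a compact subset of $\mathbb R\times(0,\infty)$. For a large constant $C_3$ depending on $\mathcal N$, put

$$G_t=\frac{\ell_{s_t}'(\hat y_t)}{\ell_{s_t}''(\hat y_t)},\qquad\alpha_t=1-\frac{G_te_t}{s_t^2},\qquad K_t=\exp\{C_3(\hat y_t^2+e_t^2+s_t^2)\}.$$

We claim that if $(h_t,j_t)\in\mathcal N$ and $K_t|b_t|\le1$, then

$$|h_{t+1}-h_t|+|j_{t+1}-j_t|\le K_t|b_t|,\qquad|b_{t+1}-\alpha_tb_t|\le K_tb_t^2.\tag{4.6}$$

By (2.1), both $|G_t|$ and $1/\ell_{s_t}''(\hat y_t)$ are at most $\exp\{C(\hat y_t^2+s_t^2)\}$. On $\mathcal N$, the moments of $\nu_t$ are bounded and $\mu_2=\int\beta^2d\nu_t$ is bounded below. With $\delta^\circ=-b_tG_t/\mu_2$, the function (4.4) equals

$$\ell_{s_t}''(\hat y_t)\,\mu_2\,(\delta-\delta^\circ)+O(\delta^2).$$

For $C_3$ large, its root lies between $0$ and $2\delta^\circ$. Hence $|\delta_t-\delta^\circ|\le C(\delta^\circ)^2/\ell_{s_t}''(\hat y_t)$. Taylor's formula and (4.3) give

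$$b_{t+1}=b_t+(\mu_2-b_t^2)\,\delta_te_t/s_t^2+O\{\delta_t^2(1+e_t^2)\},$$

and (4.6) follows.

*Proof of part 1.* Fix a stationary $\vartheta$ with $\lambda(\vartheta)<0$. Then $\vartheta\ne0$, since $\lambda(0)=0$. If $b_1=0$, then $\delta_t\equiv0$ and $\Omega$ is certain. So suppose $b_1\ne0$.

The $\delta_t$ cannot vanish on every history, since then $\Omega$ would be certain while $b_t\equiv b_1$. Choose a history with $\delta_N\ne0$. As $y_N$ runs through $\mathbb R$, so does $h_{N+1}$, while $j_{N+1}$ stays fixed. Hence some initial segment $\mathbf y^\circ\in\mathbb R^N$ gives $b_{N+1}=0$. Let $\mathcal N$ be a compact neighborhood of the resulting point $(h_{N+1},j_{N+1})$.

Take a typical path $(y_t)_{t>N}$ of the stationary autoregression. Precede it by any segment $\mathbf y$ with $|\mathbf y-\mathbf y^\circ|\le1$. The segment affects only finitely many terms of the sums in (4.2). So (4.5) holds uniformly in $\mathbf y$, and $\log K_t=o(t)$ uniformly as well.

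For $0<\eta\le1$, let $f_\eta(\varphi,\varepsilon)$ be the supremum of $\log(\eta+|\alpha_t|)$ over $|\bar\vartheta_t-\vartheta|\le\eta$ and $0\le P_t\le\eta I$, with $(\varphi_t,\varepsilon_t)=(\varphi,\varepsilon)$. Then

$$\log\eta\le f_\eta\le C(1+|\varphi|^2+\varepsilon^2),$$

and $f_\eta$ decreases to the integrand of (4.1) as $\eta\downarrow0$. Fix $\eta$ with $Ef_\eta<0$. By the ergodic theorem, the products $\prod_{N<s\le t}(\eta+|\alpha_s|)$ tend to zero exponentially fast, uniformly in $\mathbf y$.

Now take $\mathbf y$ close to $\mathbf y^\circ$, so that $|b_{N+1}|$ is small. Induction using (4.6) shows that for all $t>N$,

$$K_t|b_t|\le\eta,\qquad|b_{t+1}|\le(\eta+|\alpha_t|)\,|b_t|,\qquad(h_t,j_t)\in\mathcal N.$$

The induction closes because $\sum_{t>N}K_t\prod_{N<s<t}(\eta+|\alpha_s|)$ is bounded uniformly in $\mathbf y$. Thus, for almost every stationary path, $\Omega$ occurs for a nonempty open set of initial segments.

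Under $Q_\vartheta$, the first $N+q$ responses have a positive density, and the later transitions are those of the stationary process. So $Q_\vartheta$ is equivalent to the product of Lebesgue measure on $\mathbb R^N$ with the stationary law. Fubini's theorem gives $Q_\vartheta(\Omega)>0$.

The variable $\vartheta'\varphi$ is normal, with mean and variance continuous in $\vartheta$. By Fatou's lemma $\lambda$ is upper semicontinuous, so $\{\lambda<0\}$ is open. By symmetry of $\varepsilon$ and the inequality $(z-1)_+\le z^2/4$,

$$E\log|1-x\varepsilon|=\tfrac12E\log|1-x^2\varepsilon^2|\le\tfrac12\big(E|1-x^2\varepsilon^2|-1\big)\le-\tfrac12x^2+\tfrac34x^4.\tag{4.7}$$

Taking $x=G(\gamma)$ shows that $\lambda(0,\gamma)<0$ for small $\gamma\ne0$.

*Proof of part 2.* Work under $Q$, on the part of $\Omega$ where $\vartheta$ is stationary and nonzero. Let $h_*(j)$ be the smooth function defined by $b(h_*(j),j)=0$, and put $\tilde h_t=h_t-h_*(j_t)$.

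Given the past, $\tilde h_{t+1}$ is normal with standard deviation $\omega_t=|\delta_t|/s_t$ and mean $\tilde h_t+h_*(j_t)-h_*(j_t+\omega_t^2)$. Since $\tilde h_1\ne0$, almost surely no $\tilde h_t$ is zero. On our event, $\tilde h_t\to0$ and $b_t/\tilde h_t$ has a positive limit. Put $X_t=\log|\tilde h_{t+1}/\tilde h_t|$.

Consider the predictable condition that the conditional mean of $\tilde h_{t+1}$ is within $\omega_t$ of $\tilde h_t$. On $\Omega$ it holds for all large $t$. When it holds, the conditional density of $\tilde h_{t+1}$ on $[-|\tilde h_t|/2,|\tilde h_t|/2]$ is at most $C/|\tilde h_t|$. This is immediate if $\omega_t\ge|\tilde h_t|/4$, and otherwise the interval is at distance at least $|\tilde h_t|/4$ from the mean.

So at such times $X_t<-x$ has conditional probability at most $Ce^{-x}$, for $x\ge1$. The martingale strong law gives

$$\limsup_TT^{-1}\sum_{t\le T}(-X_t-x)_+\le Ce^{-x}.$$

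By (4.5) and (4.6), $\tilde h_{t+1}/\tilde h_t-\{1-G(\vartheta'\varphi_t)\varepsilon_t\}\to0$ along the times at which $(\varphi_t,\varepsilon_t)$ lies in any fixed bounded set. The ergodic theorem therefore gives

$$\liminf_TT^{-1}\sum_{t\le T}\max(X_t,-x)\ge\lambda(\vartheta).$$

Letting $x\to\infty$, we obtain $\liminf T^{-1}\log|\tilde h_T|\ge\lambda(\vartheta)$. Since $\tilde h_T\to0$, this forces $\lambda(\vartheta)\le0$.

*Proof of part 3.* By convexity, $E_t\ell(r_t)\ge\ell(\hat y_t+b_t\delta_t)$. Consider the part of $\Omega$ where $\bar\vartheta_\infty=\vartheta$ is stationary and nonzero. There $b_t\delta_t\to0$, so (4.5) and the ergodic theorem give

$$\liminf_TT^{-1}\sum_{t\le T}E_t\ell(r_t)\ge E\ell(\vartheta'\varphi)>0.$$

This event has positive probability by part 1. Fatou's lemma completes the proof. □

Since (N) implies (P), Theorems 2, 3 and 4 give the following dichotomy.

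**Theorem 5** *Under (L) and (N), exact sequential updating satisfies $\sup_T(R_T^{SU}-R_T^{DP})<\infty$ if and only if $0$ is not interior to $\mathcal I$. If $0$ is interior, then $\liminf_T(R_T^{SU}-R_T^{DP})/T>0$.*

## 5 Examples

### 5.1 Asymmetric Losses With Lagged Responses

We return to the original scale. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Both families of losses used by Chen, Geisser and Geyer (1993) satisfy (L). For $L(x)=x_++c\,x_-$ with $c>0$,

$$s_*=\sigma\Phi^{-1}\{c/(1+c)\},\qquad\kappa=\tfrac12(1+c)\,\sigma\,\phi(s_*/\sigma).$$

For $L(x)=x_+^2+c\,x_-^2$,

$$\kappa=\sigma^2\{\Phi(s_*/\sigma)+c\,\Phi(-s_*/\sigma)\}.$$

Under the assumptions of Theorem 2, both procedures have regret $\kappa F_T+O(1)$. Three common cases are as follows.

| Covariates | Targets | $F_T$ up to $O(1)$ |
|---|---|---|
| none | constant $a$ with $a+s_*\ne0$ | $(q+1)\log T$ |
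| intercept | constant | $(q+1)\log T+\log\log T$ |
| intercept | periodic and nonconstant | $(q+2)\log T$ |

The numerical illustration of Chen, Geisser and Geyer has $q=1$, no covariates, the target $29$, and $\theta$ uniform on $(0,1)$. Suppose $\sigma$ is known and $\beta$ has an independent normal prior restricted to $(0,\infty)$. For each of their losses, both procedures then have regret $2\kappa\log T+O(1)$.

### 5.2 Simple Linear Regression With Quadratic Loss

Take $y_t=\gamma+\beta u_t+\varepsilon_t$, a constant target, $L(x)=x^2$, and an unrestricted normal prior with $E\beta\ne0$. Here $G(x)=x$. On $\Omega$, the limit $\bar\vartheta_\infty$ is the long-run average of $(y_t-a_t)/\sigma$, and $\lambda(x)=E\log|1-x\varepsilon|$.

Put $\mu=1/|x|$, so that $\lambda=E\log|\mu+\varepsilon|-\log\mu$. The formula for the Hilbert transform of the normal density gives

$$\frac{d\lambda}{d\mu}=e^{-\mu^2/2}\Big\{\int_0^\mu e^{s^2/2}\,ds-\frac{e^{\mu^2/2}}\mu\Big\}.$$

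The expression in braces has derivative $e^{\mu^2/2}/\mu^2$ and changes sign once. So as $\mu$ increases, $\lambda$ first falls from $+\infty$ and then rises. By (4.7) it is negative for all large $\mu$. Hence $\lambda(x)$ has exactly one positive zero $x_*$, and numerically $x_*\approx1.556$.

By Theorem 4, sequential updating has positive probability of leaving the mean response permanently off target. On the event of incomplete learning, this error has a density that is positive almost everywhere on $(-x_*\sigma,x_*\sigma)$ and zero outside. The interval is the same for every such prior.

## 6 Discussion

The suggestion that dynamic programming adds little to sequential updating holds in a strong sense under (L) and (P) when the direction of the control's effect is known. A rule that looks one period ahead, and does not know the horizon, stays within a fixed amount of the optimum at every horizon.

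Under (N), the suggestion fails whenever the prior allows both directions, however small the probability of one of them. Sequential updating can then drive the posterior mean of the gain to zero and cease to experiment. Where the direction is known on substantive grounds, it should be built into the prior. In a Gibbs sampler this amounts to truncating the full conditional distribution of the gain.

The results have several limits.

- The error variance is known, whereas Chen, Geisser and Geyer give the precision a gamma prior.
- A uniform prior on the whole stationarity region satisfies (P) for $q\le2$, but the region is not convex for larger $q$.
- Theorem 4 needs a normal prior for $\theta$, and it does not decide the case $\lambda=0$ or describe nonstationary limits.
- Lagged inputs, autocorrelated errors and nonconvex losses are not covered.
- Theorem 2 says how accurately the p. e. l. should be minimized, but not how long a Markov chain must run to reach that accuracy. Its constant $C$ has not been made explicit.

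## References

Åström, K. J. and Wittenmark, B. (1971). Problems of identification and control. *J. Math. Anal. Appl.* 34, 90–113.

Bar-Shalom, Y. and Tse, E. (1976). Caution, probing, and the value of information in the control of uncertain systems. *Ann. Econ. Soc. Meas.* 5, 323–337.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Chen, L.-S., Geisser, S. and Geyer, C. J. (1993). Monte Carlo minimization for sequential control. Technical Report 591, School of Statistics, University of Minnesota.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36, 453–471.

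Easley, D. and Kiefer, N. M. (1988). Controlling a stochastic process with unknown parameters. *Econometrica* 56, 1045–1064.

Guo, L. (1995). Convergence and logarithm laws of self-tuning regulators. *Automatica* 31, 435–450.

Guo, L. and Chen, H.-F. (1991). The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. *IEEE Trans. Automat. Control* 36, 802–812.

Harrison, J. M., Keskin, N. B. and Zeevi, A. (2012). Bayesian dynamic pricing policies: learning and earning under a binary prior distribution. *Management Sci.* 58, 570–586.

Hughes, D. J. and Jacobs, O. L. R. (1974). Turn-off, escape and probing in nonlinear stochastic control. IFAC Symposium on Stochastic Control, Budapest.

Kaji, T., Kandori, M. and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, Part I: general smooth policy. arXiv:2611.39026.

Lai, T. L. (1986). Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.* 7, 23–45.

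Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3, 50–73.

Lai, T. L. and Wei, C. Z. (1987). Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.* 25, 466–481.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Lozano, R. and Zhao, X.-H. (1994). Adaptive pole placement without excitation probing signals. *IEEE Trans. Automat. Control* 39, 47–58.

Prescott, E. C. (1972). The multi-period control problem under uncertainty. *Econometrica* 40, 1043–1058.

Singh, R., Mete, A., Kar, A. and Kumar, P. R. (2023). Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974.

Svensson, L. E. O. and Williams, N. M. (2007). Bayesian and adaptive optimal policy under model uncertainty. NBER Working Paper 13414.

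Zellner, A. (1971). *An Introduction to Bayesian Inference in Econometrics*. Wiley.
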